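# A Short Proof of the Contraction Inequality for He's Projection and Contraction Method for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1993 B. S. He gave an adaptive step-size rule for a projection and contraction (PC) method for linear programs in standard form. His main theorem states that, for a solvable program, each step reduces the squared distance to every primal-dual solution by an explicit multiple of the squared residual. The original proof is a componentwise computation with three cases. Later proofs, valid on general closed convex sets, combine two projection inequalities and complete a square. We give a simpler proof of He's theorem, with the same constant and the same range of parameters, by using that the underlying set is an orthant. The norm of the new iterate and its inner product with a solution are bounded separately, and both bounds are immediate from the definition of the positive part. The scaled version follows by a change of variables. We also include short proofs of linear convergence for solvable programs, using Hoffman's error bound, and of divergence for unsolvable ones.

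## 1. Introduction

This paper gives a new proof of the main result of He [5, Theorem 3], the inequality

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\gamma_k(2-\gamma_k)\rho_k\|e(u^k)\|^2$$

for the PC method applied to a solvable linear program in standard form. Here $u^*$ is any primal-dual solution, $e$ is the projection residual, $\rho_k$ is the adaptive step-size and $\gamma_k\in(0,2)$ is a relaxation factor.

The proof in [5] starts from a descent inequality quoted from an earlier paper, expands all quantities in terms of the data, and checks the sign of the result in three cases. Sun [12, 13] and He [7] extended the method to nonlinear problems. It is now understood as one of a pair of methods which have different directions and the same step-size [8, 2]. The simplest earlier proof known to us belongs to this theory; see Cai, Gu and He [2], and the presentation by Dong, Jiang and Gibali [4, Lemma 3.3]. It applies the projection theorem to both projections of an iteration, carries the new iterate through a chain of estimates, and finally removes it by completing a square.

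We take the auxiliary direction and the use of monotonicity from that theory, but replace the main estimate. In the expansion

$$\|u^{k+1}-u^*\|^2=\|u^{k+1}\|^2-2(u^{k+1})^Tu^*+\|u^*\|^2$$

we bound the first term with one direction of the pair and the second term with the other. The new iterate disappears at once, and no projection theorem, completed square or case analysis is needed. We have not seen this argument in the literature. Unlike the general proof, it depends on the conic structure of the problem.

Section 2 sets up the problem and records the properties of the positive part. Section 3 states the algorithm. Section 4 proves the main theorem, compares the proof with the earlier one, and treats the rate of convergence and the unsolvable case. The scaled algorithm is the subject of Section 5, and Section 6 contains closing remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\operatorname{dist}$ is the Euclidean distance. We write $a_+=\max\{a,0\}$, componentwise for vectors. A vector $v\in R^{n+m}$ has blocks $v_x\in R^n$ and $v_y\in R^m$. For a symmetric positive definite $G$ we put $\|v\|_G^2=v^TGv$.

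## 2. Theoretical Background

Given $A\in R^{m\times n}$, $b\in R^m$ and $c\in R^n$, the primal and dual programs are

$$\text{(P)}\quad \min\{c^Tx \mid Ax=b,\ x\ge0\},\qquad\qquad \text{(D)}\quad \max\{b^Ty \mid A^Ty\le c\}.$$

Let $\Omega^*$ be the set of optimal pairs $u=(x,y)$, and put

$$M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\quad q=\begin{pmatrix}c\\-b\end{pmatrix},\quad F(u)=Mu+q,\quad \Omega=\{(x,y)\mid x\ge0\}.$$

The matrix $M$ is skew-symmetric, so $v^TMv=0$ for every $v$. The projection onto $\Omega$ is $P[v]=((v_x)_+,v_y)$.

We write $v\preceq w$ if $v_x\le w_x$ and $v_y=w_y$. Clearly

$$v\preceq w,\quad z\in\Omega\quad\Longrightarrow\quad v^Tz\le w^Tz. \tag{1}$$

In this notation the optimality conditions of linear programming [3] say that $u^*\in\Omega^*$ if and only if

$$u^*\in\Omega,\qquad 0\preceq F(u^*),\qquad (u^*)^TF(u^*)=0. \tag{2}$$

**Lemma 1.** *For $v,w\in R^{n+m}$:*

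i) $v\preceq P[v]$ *and* $P[v]^T(P[v]-v)=0$;

ii) *if $v\preceq w$, then $\|P[v]\|\le\|w\|$.*

*Proof.* The projection does not change the $y$-block. For the components of the $x$-block, use that $a\le a_+$, that $a_+(a_+-a)=0$, and that $a\le a'$ implies $0\le a_+\le|a'|$. $\square$

Both statements are known for projections onto arbitrary closed convex cones, where they follow from Moreau's decomposition; for ii) see [11, Section 3].

## 3. The Algorithm and Its Relation to Other Algorithms

The residual and the search direction of [5] are

$$e(u)=u-P[u-F(u)],\qquad g(u)=M^Te(u)+F(u).$$

**PC Algorithm 1** (He [5]).

Step 0. Fix $0<\Delta_1\le\Delta_2<2$, $\varepsilon\ge0$ and $u^0\in\Omega$. Let $k=0$.

Step 1. Stop if $\|e(u^k)\|_\infty\le\varepsilon\|q\|_\infty$.

Step 2. Choose $\gamma_k\in[\Delta_1,\Delta_2]$ and put

$$\alpha_k=\frac{\|M^Te(u^k)\|^2}{\|e(u^k)\|^2},\qquad \rho_k=\frac1{1+\alpha_k}.$$

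Step 3. Put

$$u^{k+1}=P[u^k-\gamma_k\rho_kg(u^k)],$$

increase $k$ by one and return to Step 1.

A step is taken only when $e(u^k)\ne0$, so $\rho_k$ is well defined. We allow $\varepsilon=0$ in order to discuss infinite sequences. Since $\|M\|=\|A\|$,

$$\rho_k\ge\frac1{1+\|A\|^2}. \tag{3}$$

As $M^T=-M$, we have $g(u)=F(u-e(u))$. Thus $g$ is the direction of Korpelevich's extragradient method [10] with a unit prediction step. The other direction of the pair mentioned in the introduction is $e(u)+M^Te(u)$; see [6, 7, 8]. The algorithm does not move along it, but it appears in the proof.

## 4. Convergence Results

The main result is Theorem 3 of [5].

**Theorem 1.** *Suppose $\Omega^*\neq\emptyset$. For every $u^*\in\Omega^*$, every step of PC Algorithm 1 satisfies*

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\gamma_k(2-\gamma_k)\rho_k\|e(u^k)\|^2. \tag{4}$$

*Proof.* Drop the index $k$, write $u^+$, $e$, $g$ for $u^{k+1}$, $e(u)$, $g(u)$, and put

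$$t=\gamma\rho,\qquad p=u-e=P[u-F(u)],\qquad d=e+M^Te.$$

Skew-symmetry gives $g=F(p)$ and $e^Td=\|e\|^2=\rho\|d\|^2$. Since $g-d=p-(u-F(u))$, Lemma 1 i) gives

$$d\preceq g,\qquad p^Td=p^Tg. \tag{5}$$

By skew-symmetry and (2), $(p-u^*)^Tg=(p-u^*)^TF(u^*)=p^TF(u^*)\ge0$. Hence

$$u^Td=e^Td+p^Tg\ge\|e\|^2+g^Tu^*. \tag{6}$$

Now $u^+=P[u-tg]$ and $u-tg\preceq u-td$. So Lemma 1 and (1) give

$$\|u^+\|\le\|u-td\|,\qquad (u^+)^Tu^*\ge(u-tg)^Tu^*. \tag{7}$$

By (7) and then (6),

$$\begin{aligned}
\|u^+-u^*\|^2&\le\|u-td\|^2-2(u-tg)^Tu^*+\|u^*\|^2\\
&=\|u-u^*\|^2-2t\,(u^Td-g^Tu^*)+t^2\|d\|^2\\
&\le\|u-u^*\|^2-2\gamma\rho\|e\|^2+\gamma^2\rho\|e\|^2.\qquad\square
\end{aligned}$$

**Comparison with the earlier proof.** The argument of [2, 4], specialized to our problem, needs the same identities for $g$ and $d$ and the same inequality $(p-u^*)^Tg\ge0$. It then runs as follows:

$$\begin{aligned}
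\|u^+-u^*\|^2&\le\|u-tg-u^*\|^2-\|u-tg-u^+\|^2\\
&=\|u-u^*\|^2-\|u-u^+\|^2-2t(u^+-u^*)^Tg\\
&\le\|u-u^*\|^2-\|u-u^+\|^2-2t(u^+-p)^Tg\\
&\le\|u-u^*\|^2-\|u-u^+\|^2-2t(u^+-p)^Td\\
&=\|u-u^*\|^2-\|u-u^+\|^2+2t(u-u^+)^Td-2t\|e\|^2\\
&=\|u-u^*\|^2-\|u-u^+-td\|^2-2t\|e\|^2+t^2\|d\|^2.
\end{aligned}$$

The first line is the Pythagorean inequality for the projection defining $u^+$. The fourth is the variational inequality for the projection defining $p$, tested at $u^+$. The last completes a square, which is discarded to obtain (4). In our proof, the componentwise facts (5) and (7) replace these three devices, and $u^+$ never occurs on the right-hand side of the final estimate. The earlier argument has the advantage of applying to every closed convex set.

The next two results are supplements and play no part in the proof of Theorem 1. The first is asserted in [5] without a proof. We derive it in the standard way from an error bound; compare [14, 15]. We use Hoffman's theorem [9]: *if $Q=\{v\mid Bv\le f\}$ is a nonempty polyhedron, there is a constant $H$ such that $\operatorname{dist}(v,Q)\le H\|(Bv-f)_+\|$ for all $v$.*

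**Theorem 2.** *Suppose $\Omega^*\ne\emptyset$. There is $\theta\in(0,1)$, depending only on $A,b,c,\Delta_1,\Delta_2$ and $u^0$, such that every step of PC Algorithm 1 satisfies*

$$\operatorname{dist}(u^{k+1},\Omega^*)\le\theta\operatorname{dist}(u^k,\Omega^*).$$

*If the sequence is infinite, it converges to some $u^\infty\in\Omega^*$, and $\|u^k-u^\infty\|\le2\theta^k\operatorname{dist}(u^0,\Omega^*)$.*

*Proof.* Since $u^TF(u)=q^Tu$, it follows from (1) and (2) that $\Omega^*$ is the polyhedron defined by

$$u\in\Omega,\qquad 0\preceq F(u),\qquad q^Tu\le0.$$

Let $u$ be an iterate, so that the first condition holds. Put $s=F(u)-e=g-d$. By (5), $0\preceq s$ and $p^Ts=0$. As $F(u)=s+e$, the violation of the second condition has norm at most $\|e\|$. For the third,

$$q^Tu=u^T(e+s)=e^T(u+s)=e^T(u+F(u))-\|e\|^2\le\|e\|\,\|u+F(u)\|.$$

By Theorem 1, all iterates lie in the ball of radius $\|u^0-u^*\|$ about a fixed $u^*\in\Omega^*$. Hoffman's theorem therefore gives $C>1$, depending only on $A,b,c,u^0$, with

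$$\operatorname{dist}(u^k,\Omega^*)\le C\|e(u^k)\|.$$

Apply (3) and (4) with the point of $\Omega^*$ nearest to $u^k$. This proves the first assertion with

$$\theta^2=1-\frac{\Delta_1(2-\Delta_2)}{C^2(1+\|A\|^2)}.$$

By (4), no later iterate is farther from that nearest point than $u^k$ is. Hence $\|u^j-u^k\|\le2\operatorname{dist}(u^k,\Omega^*)$ for $j\ge k$. An infinite sequence is thus a Cauchy sequence, its limit lies in the closed set $\Omega^*$, and the last estimate follows as $j\to\infty$. $\square$

At the end of [5], He conjectured that the iterates tend to infinity when there is no solution. This follows from the second bound in (7), with a Farkas certificate in place of $u^*$. Related results are Sun's solvability criterion [13] and the analysis of the primal-dual hybrid gradient method on infeasible programs in [1].

**Theorem 3.** *Suppose $\Omega^*=\emptyset$ and $\varepsilon=0$. Then PC Algorithm 1 does not stop, and there is $\delta>0$ such that $\|u^k\|\ge k\delta-\|u^0\|$ for all $k$.*

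*Proof.* If $e(u)=0$, then $u=P[u-F(u)]$, and Lemma 1 i) shows that $u$ satisfies (2). So the algorithm does not stop.

By the duality theorem, (P) or (D) is infeasible. In the first case Farkas' lemma [3] gives $\eta$ with $A^T\eta\le0$ and $b^T\eta>0$, and we put $h=(0,\eta)$. In the second it gives $\zeta\ge0$ with $A\zeta=0$ and $c^T\zeta<0$, and we put $h=(\zeta,0)$. After normalization,

$$\|h\|=1,\qquad h\in\Omega,\qquad 0\preceq Mh,\qquad q^Th<0.$$

With $p$, $g$, $t$ as before, $g^Th=F(p)^Th=q^Th-p^TMh\le q^Th$. By Lemma 1 i), (1) and (3),

$$(u^{k+1})^Th\ge(u^k-tg)^Th\ge(u^k)^Th+\delta,\qquad \delta=\frac{\Delta_1|q^Th|}{1+\|A\|^2}.$$

Summation gives $\|u^k\|\ge(u^k)^Th\ge k\delta-\|u^0\|$. $\square$

## 5. An Extension to the Scaled Algorithm

Let $G=\operatorname{diag}(G_x,G_y)$ be symmetric positive definite, where the $n\times n$ block $G_x$ is diagonal. Put

$$\tilde e(u)=u-P[u-G^{-1}F(u)],\qquad \tilde g(u)=M^T\tilde e(u)+F(u).$$

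**PC Algorithm 2** (He [5]). Proceed as in PC Algorithm 1, with $\tilde e$ in the stopping test and with

$$\alpha_k=\frac{\|G^{-1}M^T\tilde e(u^k)\|_G^2}{\|\tilde e(u^k)\|_G^2},\qquad \rho_k=\frac1{1+\alpha_k},\qquad u^{k+1}=P[u^k-\gamma_k\rho_kG^{-1}\tilde g(u^k)].$$

The following is Theorem 4 of [5], and the change of variables is the one indicated there.

**Theorem 4.** *Suppose $\Omega^*\ne\emptyset$. For every $u^*\in\Omega^*$, every step of PC Algorithm 2 satisfies*

$$\|u^{k+1}-u^*\|_G^2\le\|u^k-u^*\|_G^2-\gamma_k(2-\gamma_k)\rho_k\|\tilde e(u^k)\|_G^2.$$

*Proof.* Let $S=G^{1/2}$. As $G_x$ is diagonal, $P[Sv]=SP[v]$ for all $v$. Consider the linear program with data $G_y^{-1/2}AG_x^{-1/2}$, $G_y^{-1/2}b$ and $G_x^{-1/2}c$. It has $S^{-1}MS^{-1}$ and $S^{-1}q$ in place of $M$ and $q$, and its solution set is $S\Omega^*$.

At the point $Su^k$ its residual is $S\tilde e(u^k)$, its direction is $S^{-1}\tilde g(u^k)$, and the quotient in Step 2 is the $\alpha_k$ above. Thus $Su^k\mapsto Su^{k+1}$ is the update of Steps 2 and 3 of PC Algorithm 1 for this program. Since $\|Sv\|=\|v\|_G$, inequality (4) for that update is the assertion. $\square$

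## 6. Conclusion

He's inequality follows from two properties of the positive part: it dominates its argument, and its norm is at most the norm of any vector that dominates the argument. The second property explains why a step along $g$ may use a step-size computed from $d$. The part of $g$ by which the two directions differ cannot make the projected point longer than $u-td$.

The proof uses the equality $p^Td=p^Tg$ and takes the apex of the cone $\Omega$ as the origin. It simplifies the theorem of [5], but it does not replace the argument of [2, 4] on general convex sets.
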